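\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ep}{\varepsilon}

\title{A Weyl Law and Instability for Low-Lying Real Excited States of the Gross-Pitaevskii Eigenvalue Problem at Strong Repulsion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Real excited states of the Gross-Pitaevskii eigenvalue problem are studied on a bounded smooth domain of dimension $d\ge2$, or on a rectangle, with a fixed potential and a large repulsive coupling $\beta$. The position of a state is the rank of its eigenvalue $\lambda$ in the spectrum of its own mean-field operator. For all real excited states, the position is proved to be at least $c\beta^{(d-1)/2}$ and comparable to $\lambda^{d/2-1}(\lambda-\lambda_g)$, where $\lambda_g$ is the ground state eigenvalue. Hence no homotopy path of such states keeps its position as $\beta\to\infty$. For low-lying states, meaning $\lambda/\lambda_g\to1$, the position and the number of unstable eigenvalues are shown to obey the same asymptotic law. In two dimensions both are asymptotic to $|\Omega|(\lambda-\lambda_g)/2\pi$. In particular, all real excited states of bounded Morse index are linearly unstable for large $\beta$. No symmetry or nondegeneracy is assumed.
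\end{abstract}

{\bf Key Words} Gross-Pitaevskii equation, excited state, Weyl law, snake instability, homotopy continuation method

{\bf Subject Classification (AMS):} 35P30, 35Q55, 35B35, 65H17, 65H20

\section{Introduction}

This paper deals with excited states of a repulsive Bose-Einstein condensate, as modelled by the Gross-Pitaevskii equation (GPE)
\begin{equation}\label{gpe}
i\psi_t=-\tfrac12\Delta\psi+V\psi+\beta|\psi|^2\psi\ \text{ in }\Omega,\qquad \psi=0\ \text{ on }\partial\Omega .
\end{equation}
Throughout, $\Omega$ is either a bounded connected smooth domain in $\R^d$, $d\ge2$, or a rectangle in $\R^2$. The potential $V\in C^2(\overline\Omega)$ is fixed and nonnegative, and $\beta>0$. Standing waves $e^{-i\lambda t}\phi(x)$ with real $\phi\in H^1_0\cap L^4$ and unit mass correspond to the eigenpairs of
\begin{equation}\label{nep}
-\tfrac12\Delta\phi+V\phi+\beta\phi^3=\lambda\phi,\qquad \int_\Omega\phi^2=1 .
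\end{equation}
There is exactly one positive eigenfunction, the ground state \cite{BC}, and its eigenvalue is denoted by $\lambda_g=\lambda_g(\beta)$. By an \emph{excited state} we always mean a real eigenfunction that changes sign.

To an eigenpair we attach the operators
\[
L_-=-\tfrac12\Delta+V+\beta\phi^2-\lambda,\qquad L_+=L_-+2\beta\phi^2,\qquad
\mathcal A=\begin{pmatrix}0&L_-\\-L_+&0\end{pmatrix}.
\]
The last one generates the linearization of (\ref{gpe}). Let $N(L,t)$ and $\overline N(L,t)$ count the eigenvalues of $L$ that are $<t$ and $\le t$ respectively. The \emph{position} $p=1+N(L_-,0)$ is the least $k$ such that $\lambda$ is the $k$th eigenvalue of $-\frac12\Delta+V+\beta\phi^2$. The \emph{Morse index} is $m=N(L_+,0)$; it differs by at most one from the index of the energy on the unit sphere. We write $n_u$ for the number of eigenvalues of $\mathcal A$ with positive real part and $n_r(\sigma)$ for the number in $[\sigma,\infty)$, both with algebraic multiplicity.

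Zhang and Huo \cite{ZH} computed excited states by deforming a linear eigenvalue problem into the discretization of (\ref{nep}). In one and two dimensions they observed, but did not prove, that the $k$th eigenvalue remains the $k$th along the path, as it does for symmetric tridiagonal matrices \cite{LR}. Read as a statement about the position, this holds in one dimension by Sturm's oscillation theorem. In higher dimensions it would label the excited states and would identify the eigenvector to be selected in a self-consistent field iteration. One is thus led to ask what the position of an excited state is.

With respect to large $\beta$, Bao and Ruan \cite{BR} derived matched asymptotic expansions for the first two states in a box. They conjectured a gap of order $\sqrt\beta$, with an explicit constant, for convex domains and potentials with a simple second eigenvalue. After rescaling, (\ref{nep}) is a perturbed Allen-Cahn equation. Hutchinson and Tonegawa \cite{HT} described the interior limits of Allen-Cahn solutions with bounded interface area, and Gaspar and Guaraco \cite{GG} proved a Weyl law of a different kind, for min-max energy levels.

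With respect to dynamics, Kuznetsov and Turitsyn \cite{KT} found the transverse, or snake, instability of the planar dark soliton, and Rousset and Tzvetkov \cite{RT} gave a proof. For particular confined states, such as stripes and rings, it has been studied numerically and asymptotically; see \cite{MHS,HI} and the review \cite{Fr}. As far as we know, no earlier result treats excited states whose nodal set is not known in advance.

The main purpose of this paper is to determine the position and to show that it governs the instability. Set
\begin{equation}\label{W}
\W=\frac b2\,|\Omega|\,\lambda^{d/2-1}(\lambda-\lambda_g),\qquad b=\frac{\omega_{d-1}}{(2\pi)^{d-1}},
\end{equation}
where $\omega_{d-1}$ is the volume of the unit ball of $\R^{d-1}$. Theorem \ref{main} states that for every sequence of excited states with $\beta\to\infty$ and $\lambda/\lambda_g\to1$,
\[
p\sim n_u\sim\W,\qquad m=o(\W).
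\]
For $d=3$ we have $\W=|\Omega|\sqrt\lambda(\lambda-\lambda_g)/8\pi$. For $d=2$ we have $\W=|\Omega|(\lambda-\lambda_g)/2\pi$, with exactly the constant of Weyl's law for the linear problem. Theorem \ref{uniform} states that for large $\beta$ all excited states, whatever their energy, satisfy $\lambda-\lambda_g\ge c\sqrt\beta$ and $c\W\le p\le C\W$. Moreover, those with $\lambda\le(1+c)\lambda_g$ or $m\le c\lambda^{d/2}$ are linearly unstable, with growth rate at least $\lambda/5$.

The key difficulty is that the nodal set is arbitrary. Its sheets may cross, cluster or approach $\partial\Omega$, and its area may tend to infinity, so that the compactness theory of \cite{HT} is not available. We use instead that the stress tensor is positive semidefinite, by a version of Modica's estimate \cite{Mo}, and apply Serre's determinant inequality \cite{Se} to it. This shows that all but a negligible fraction of the nodal set consists of pieces of planar dark solitons, on which eigenvalues can be counted.

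The paper is arranged as follows. Section 2 contains the rescaling and pointwise estimates. In Section 3 the structure of low-lying states is derived. The main theorems are proved in Section 4 and applied to homotopy methods in Section 5. The last section gives conclusions.

\section{Rescaling of the nonlinear eigenvalue problem}

\subsection{The rescaled problem}

The maximum principle gives $\beta\phi^2\le\lambda$, and hence $\lambda\ge\beta/|\Omega|$. Put
\[
\ep=\lambda^{-1/2},\quad D=\ep^{-1}\Omega,\quad u(y)=\sqrt{\beta/\lambda}\,\phi(\ep y),\quad q(y)=2\ep^2V(\ep y),\quad w=1-u^2 .
\]
Then $0\le w\le1$ and
\begin{equation}\label{ac}
\Delta u=(q-2w)u\ \text{ in }D,\qquad u=0\ \text{ on }\partial D .
\end{equation}
The operators $L_\pm$ are unitarily equivalent to $\frac\lambda2\ell_\pm$, where
\[
\ell_-=-\Delta+q-2w,\qquad \ell_+=-\Delta+q+4-6w .
\]
We assume that $\beta$ is large, so that $\ep$ is small. Positive constants $c,C$ depend only on $\Omega$ and $V$ unless indicated. When a sequence of eigenpairs is considered, its index is suppressed and $o(\cdot)$ refers to that sequence.

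Define
\begin{equation}\label{M}
M=\int_Dw=\ep^{2-d}(\lambda|\Omega|-\beta),\qquad A=\tfrac12\big(M-|\partial D|\big).
\end{equation}
The number $A$ will play the role of the interior nodal area. Let $Z=\{y\in\overline D:u(y)=0\}$, which contains $\partial D$. By elliptic estimates, with odd reflection for a rectangle, $u$ is uniformly bounded in $C^{1,1/2}$ on the intersection of $\overline D$ with any unit ball. Thus $\int_{D\cap B_{1/2}(z)}w\ge c$ for $z\in Z$. It follows that every $1$-separated subset of $Z$ has at most $CM$ points, and that
\begin{equation}\label{Mlow}
M\ge c\,\ep^{1-d}.
\end{equation}

Two known theorems are recalled as lemmas.

\begin{lemma}[\cite{Mo,CGS}]\label{rigid}
Let $\Delta U=2U^3-2U$ in $\R^d$ and $|U|\le1$. Then $|\nabla U|\le1-U^2$. If equality holds at a point where $|U|<1$, then $U=\tanh y_1$ in suitable Cartesian coordinates.
\end{lemma}

\begin{lemma}[{\cite[Theorem 2.3]{Se}}]\label{serre}
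Let $S$ be a bounded, compactly supported field of symmetric positive semidefinite $d\times d$ matrices on $\R^d$. If its row-wise divergence is a measure of finite total mass $\|\dv S\|$, then
\[
\int(\det S)^{1/(d-1)}\le C_d\,\|\dv S\|^{d/(d-1)} .
\]
\end{lemma}

\subsection{Pointwise estimates}

The estimates of this subsection adapt familiar Allen-Cahn arguments \cite{Mo,CGS,HT} to the boundary condition and the potential.

\begin{lemma}\label{decay}
For $y\in D$, $w(y)\le Ce^{-c\dist(y,Z)}+C\ep^2$.
\end{lemma}

\begin{proof}
Let $r=\dist(y,Z)$. We may assume that $r$ is large and $u>0$ in $B_r(y)$. Choose $r_0$ so that the first Dirichlet eigenvalue of $-\Delta$ on $B_{r_0}$ is $1$, and let $\chi$ be the eigenfunction with maximum $1$. For $0<s\le\frac12$, the translates of $s\chi$ are strict subsolutions of (\ref{ac}). Increasing $s$ from $0$ shows that $u\ge\frac12$ in $B_{r-r_0}(y)$. In this ball $\Delta(1-u)\ge(1-u)-C\ep^2$. The claim follows by comparing $1-u(x)$ with $C\ep^2+2e^{-(r-r_0)/\sqrt d}\sum_i\cosh(x_i-y_i)$.
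\end{proof}

\begin{lemma}\label{barrier}
\begin{enumerate}[(i)]
\item $|\nabla u|\le1+C\ep$ on $\partial D$.
\item If $B_R(y)\subset D\setminus Z$ and $z\in Z\cap\partial B_R(y)$, then $|\nabla u(z)|\ge1-C/R$.
\end{enumerate}
\end{lemma}

\begin{proof}
For small real $\kappa$, let $g=g_\kappa$ solve $g'=1-g^2+\kappa(2-g)$, $g(0)=0$. It increases on $[0,\infty)$, and
\begin{equation}\label{g}
g''+\kappa g'=-2g(1-g^2)-2\kappa g(2-g).
\end{equation}

(i). Take an exterior ball $B_\rho(y)$ touching $\partial D$ at $z$, with $\rho=c/\ep$, and let $\kappa=(d-1)/\rho$. By (\ref{g}), for $s\ge0$ the function $G_s(x)=g_\kappa(|x-y|-\rho+s)$ is a strict supersolution in $D$ wherever $0<G_s\le1$. For large $s$ we have $G_s>1$. Decreasing $s$ to $0$ gives $|u|\le G_0$, so $|\nabla u(z)|\le1+2\kappa$.

(ii). We may assume that $R$ is large and $u>0$ in the ball. Let $\kappa=2(d-1)/R$, and note that $\kappa\ge c\ep$. By (\ref{g}), $G_s(x)=g_{-\kappa}(R-s-|x-y|)$ is a strict subsolution for $R/2<|x-y|<R-s$. Also $1-G_s^2\ge\kappa$, so Lemma \ref{decay} gives $u>G_s$ on $|x-y|=R/2$. Decreasing $s$ from $R/2$ to $0$ gives $u\ge G_0$, so $|\nabla u(z)|\ge1-2\kappa$.
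\end{proof}

\begin{lemma}\label{modica}
$|\nabla u|\le w+C\ep$ in $D$.
\end{lemma}

\begin{proof}
Let $a=1+C\ep$ be the bound in Lemma \ref{barrier}(i). Write $u=a\tanh v$ and $P=|\nabla v|^2-a^2$. Then $\Delta v=2P\tanh v+(a^2-1+q/2)\sinh2v$, and therefore
\begin{align*}
\tfrac12\Delta P={}&|\nabla^2v|^2+2\tanh v\,\nabla v\cdot\nabla P+2P|\nabla v|^2\sech^2v\\
&+(2a^2-2+q)|\nabla v|^2\cosh2v+\tfrac12\sinh2v\,\nabla q\cdot\nabla v .
\end{align*}
On $\partial D$ we have $P\le0$. At a positive interior maximum of $P$ the right side would be positive, since $|\nabla v|>1$ and $|\nabla q|\le C\ep^3$. Hence $P\le0$, that is, $|\nabla u|\le a^2-u^2$.
\end{proof}

For $0<t<1$ let $Z_t=\{z\in Z:|\nabla u(z)|\le1-t\}$. Given a sequence of eigenpairs with $\beta\to\infty$ and a sequence $t\to0$, the points of $Z\setminus Z_t$ are called \emph{flat zeros}.

\begin{lemma}\label{flat}
Fix $L>0$. At each flat zero there are Cartesian coordinates, centered there, such that $u=\pm\tanh y_1+o(1)$ in $C^1(\overline D\cap B_L)$. Moreover, either $B_L\subset D$, or $D\cap B_L$ is the part of $B_L$ above a graph $y_1=f(y_2,\ldots,y_d)$ with $\|f\|_{C^1}=o(1)$. The errors are uniform over the flat zeros.
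\end{lemma}

\begin{proof}
Take any sequence of flat zeros as origins. Along a subsequence, $D$ converges to $\R^d$, a half-space or a quadrant, and $u$ converges locally in $C^1$. By odd reflection the limit extends to an entire solution $U$ with $U(0)=0$ and $|\nabla U(0)|\ge1$. Lemma \ref{rigid} gives $U=\tanh y_1$. The boundary of the limit domain lies in $\{U=0\}$, so it is either empty or the hyperplane $y_1=0$.
\end{proof}

\section{Structure of low-lying states}

A sequence of eigenpairs is called \emph{low-lying} if $\beta\to\infty$ and $\ep^dM\to0$. By (\ref{M}), the second condition means $\lambda|\Omega|/\beta\to1$. For the ground state $Z=\partial D$, so Lemma \ref{decay} gives $M\le C\ep^{1-d}$. Hence $\lambda_g\sim\beta/|\Omega|$, and a sequence with $\beta\to\infty$ is low-lying exactly when $\lambda/\lambda_g\to1$.

By Lemma \ref{modica}, a constant $C_0\ge1$ can be fixed such that
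\[
\eta=\tfrac12|\nabla u|^2+\tfrac12w^2+C_0\ep\qquad\text{and}\qquad\xi=\eta-|\nabla u|^2
\]
satisfy $0\le\xi\le\eta\le w^2+C\ep$. The stress tensor $S=\eta I-\nabla u\otimes\nabla u$ has eigenvalues $\eta,\ldots,\eta,\xi$. By (\ref{ac}),
\begin{equation}\label{S}
\dv S=-qu\nabla u=O(\ep^2)\ \text{ in }D,\qquad S\nu=\xi\nu\ \text{ on }\partial D,
\end{equation}
where $\nu$ is the outer normal.

\subsection{Covering of the nodal set by flat pieces}

\begin{lemma}\label{few}
Every eigenpair satisfies
\[
\int_D\xi^{d/(d-1)}\le CM\,(\ep^dM)^{1/(d-1)} .
\]
Along a low-lying sequence one can choose $t\to0$ such that $Z_t$ is covered by $o(M)$ unit balls.
\end{lemma}

\begin{proof}
Take a smooth vector field $X_0$ with $X_0\cdot\nu\ge1$ on $\partial\Omega$, and put $X(y)=X_0(\ep y)$. From (\ref{S}) and (\ref{Mlow}),
\[
\int_{\partial D}\xi\le\int_D\big(S:\nabla X+X\cdot\dv S\big)\le C\ep\int_D\eta+C\ep^{2-d}\le C\ep M .
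\]
Thus the extension of $S$ by zero has $\|\dv S\|\le C\ep M$. Since $\det S\ge\xi^d$, the inequality follows from Lemma \ref{serre}.

On $Z_t$ we have $\xi\ge t/2$, and $\xi$ is uniformly H\"older continuous. So for fixed $t$, a maximal $1$-separated subset of $Z_t$ has at most $C(t)\int\xi^{d/(d-1)}=o(M)$ points. Now let $t$ tend to zero slowly enough.
\end{proof}

\begin{lemma}\label{cubes}
Fix a large $R$. Far along a low-lying sequence there are a finite set $F$ and disjoint cubes $Q_j$, each equal to $(-R,R)^d$ in its own Cartesian coordinates, with the following properties. The constants do not depend on $R$.
\begin{enumerate}[(i)]
\item $u=\pm\tanh y_1+o(1)$ on $Q_j\cap D$. Either $\overline Q_j\subset D$ (an inner cube), or $Q_j\cap D$ is the part of $Q_j$ above a graph of $C^1$ norm $o(1)$ (a boundary cube).
\item $|F|\le CR^{1-d}M$, and $w\le Ce^{-c\dist(y,F)}+C\ep^2$ on $D\setminus\bigcup\overline Q_j$.
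\item The numbers $K_i$ and $K_b$ of inner and boundary cubes satisfy
\[
K_i(2R)^{d-1}=A+O(R^{1-d}M),\qquad K_b(2R)^{d-1}=|\partial D|+O(R^{1-d}M).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $t\to0$ as in Lemma \ref{few}. Let $Y$ be a maximal $1$-separated subset of $Z$, and consider a grid with cells of side $R^d$. By averaging over translations, we can place the grid so that at most $CR^{1-d}|Y|\le CR^{1-d}M$ points of $Y$ lie within distance $4dR+1$ of the cell faces.

In each cell containing a flat zero, select one and use the coordinates of Lemma \ref{flat}. Tile the slab $|y_1|<R$ by cubes of side $2R$, and keep those whose closures lie inside the cell. This gives (i). Each cube carries at least $\frac12(2R)^{d-1}$ of the integral of $w$, so there are at most $CR^{1-d}M$ cubes.

Call a zero exceptional if it is within distance $4dR$ of a cell face, or lies in a cell without flat zeros. The exceptional zeros are covered by $CR^{1-d}M+o(M)$ unit balls. Let $F$ consist of the centers of these balls and of the cubes. Any other zero $z$ has $z_1=o(1)$ in the coordinates of its cell, so $B_{R/2}(z)\subset\bigcup\overline Q_j$.

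Let $y\in D\setminus\bigcup\overline Q_j$, and let $z$ be a nearest zero. If $z$ is exceptional, then $\dist(y,F)\le|y-z|+1$. Otherwise $|y-z|\ge R/2$, and $\dist(y,F)\le|y-z|+\sqrt dR\le(1+2\sqrt d)|y-z|$. Lemma \ref{decay} now gives (ii).

Points of $\partial D$ outside the closed cubes are exceptional. Hence
\begin{align*}
|\partial D|&=K_b(2R)^{d-1}(1+o(1))+O(|F|),\\
M&=(2K_i+K_b)(2R)^{d-1}(\tanh R+o(1))+O(|F|+\ep^{2-d}),
\end{align*}
which proves (iii).
\end{proof}

We record two consequences, obtained by letting $R\to\infty$. Since $\int_0^\infty\sech^4=\frac23$, every low-lying sequence satisfies
\begin{equation}\label{energy}
\int_Dw^2=\tfrac23|\partial D|+\tfrac43A+o(M).
\end{equation}
The ground state has no inner cubes, so for it $A=o(M)$. By (\ref{M}) this reads
\begin{equation}\label{ground}
\lambda_g|\Omega|-\beta=(1+o(1))\,|\partial\Omega|\sqrt{\lambda_g}\,.
\end{equation}

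\subsection{Lower bound for the nodal area}

The errors above are small relative to $M$, which includes the boundary layer. We now show that for excited states they are also small relative to $A$.

\begin{lemma}\label{deep}
For excited states with $\beta\to\infty$, $\max_{z\in Z}\dist(z,\partial D)\to\infty$.
\end{lemma}

\begin{proof}
Otherwise there is $T$ such that, along a subsequence and up to sign, $u>0$ at distance greater than $T$ from $\partial D$. Let $\mathcal N$ be the closure of $\{u<0\}$. By Lemma \ref{flat}, $u>0$ in $D$ near every flat zero. Hence there is a fixed $t>0$ such that eventually $Z\cap\mathcal N\subset Z_t$.

Fix $R>T$ with $C/R<t$, where $C$ is as in Lemma \ref{barrier}(ii). The set of centers $y$ with $B_R(y)\subset D$ is connected, and it contains points with $\dist(y,\mathcal N)>R$. If some center had $\dist(y,\mathcal N)=R$, then $u>0$ in $B_R(y)$ by the strong maximum principle, and Lemma \ref{barrier}(ii) would contradict $Z\cap\mathcal N\subset Z_t$. So $\mathcal N$ misses the closures of all these balls. For smooth $\Omega$ the closures cover $\overline D$, which is a contradiction.

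For a rectangle, we conclude that $\mathcal N$ lies within distance $2R$ of the corners. Each component of $\{u<0\}$ has area at least $c$, by (\ref{ac}) and the Faber-Krahn inequality. Passing to the limit at a suitable corner, we obtain a solution of $\Delta U=2U^3-2U$ in the quadrant $\{y_1,y_2>0\}$ with zero boundary values. It is analytic and nonzero, and $\{U\le0\}$ has positive area. Thus $\{U<0\}$ is nonempty and bounded. Let $z$ maximize $y_1$ on its closure, and put
\[
\widetilde U(y)=U(2z_1-y_1,y_2),\qquad H=U+\widetilde U\qquad\text{on }\Sigma=(0,2z_1)\times(0,\infty).
\]
Then $\widetilde U>0$ for $0\le y_1<z_1$, $y_2>0$, and
\begin{equation}\label{H}
-\Delta H+2(\widetilde U^2-1)H=-2(U^2-U\widetilde U)H .
\end{equation}
The set $G=\{y\in\Sigma:H<0,\ y_1<z_1\}$ is bounded, and $H=0$ on $\partial G$. The operator on the left of (\ref{H}) is nonnegative on $H^1_0(G)$, because it annihilates $\widetilde U>0$. Since $U^2-U\widetilde U>0$ on $G$, testing (\ref{H}) with $H$ shows that $G$ is empty.

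By symmetry $H\ge0$ in $\Sigma$, and $H>0$ on the side $y_1=0$. The strong maximum principle and Hopf's lemma give $H>0$ in $\Sigma$ and $\partial_2H(z_1,0)>0$. But $H=2U$ on the line $y_1=z_1$. So $U>0$ in the quadrant near $z$, which contradicts the choice of $z$.
\end{proof}

The next lemma is the usual monotonicity formula in our setting.

\begin{lemma}\label{mono}
There is $\rho_0>0$ such that $e^{C\ep r}r^{1-d}\int_{D\cap B_r(y)}\eta$ is nondecreasing for $r\le\rho_0/\ep$ in each of the following cases:
\begin{enumerate}[(i)]
\item as long as $D$ coincides in $B_r(y)$ with a cone of vertex $y$, possibly $\R^d$;
\item when $\Omega$ is smooth and $y\in\partial D$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (i) let $X=x-y$. In case (ii) let $\delta$ be the signed distance to $\partial D$ and
\[
X=x-y-\big((x-y)\cdot\nabla\delta-\delta\big)\nabla\delta .
\]
Then $X$ is tangent to $\partial D$, and in $B_r(y)$ we have $\nabla X=I+O(\ep r)$ and $|X|\le r(1+C\ep r)$. Let $J(r)$ be the integral in the statement, and integrate $\dv(SX)$ over $D\cap B_r(y)$. Using (\ref{S}), $0\le S\le\eta I$, $\operatorname{tr}S\ge(d-1)\eta$ and $\eta\ge\ep$, we get $(d-1-C\ep r)J\le r(1+C\ep r)J'$.
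\end{proof}

\begin{theorem}\label{gap}
Along every low-lying sequence of excited states,
\[
\liminf\ep^{d-1}A>0,\qquad M=O(A),\qquad \W\sim bA .
\]
\end{theorem}

\begin{proof}
Suppose that $\limsup\ep^{d-1}A\le0$ along a subsequence. Put $\eta_0=\eta-C_0\ep$. Lemma \ref{modica} gives $\eta_0\le w^2+C\ep w+C\ep^2$, so by (\ref{energy}),
\begin{equation}\label{contra}
\int_D\eta_0\le\tfrac23|\partial D|+o(\ep^{1-d}).
\end{equation}

We first bound the energy of the boundary layer from below. On an inner normal segment of length $T$, either $\int\eta_0\ge1$ or $w^2\le2/T$ somewhere. Since $\eta_0\ge w|\nabla u|$, in both cases the integral of $\eta_0$ over the segment is at least $\frac23-\frac2T$. Let $\rho>0$ be small. A sphere of radius $r\le2\rho/\ep$ is more curved than $\partial D$, so the part of $\partial D$ within distance $T$ of it has area $o(r^{d-1})$ as $r\to\infty$. Letting $T\to\infty$ slowly, we obtain
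\begin{equation}\label{layer}
\int_{D\cap G}\eta_0\ge\tfrac23|\partial D\cap G|-o(r^{d-1}).
\end{equation}
Here $G$ is a difference of two such balls with radii comparable to $r\to\infty$, or the complement of one with radius $r\ge\rho/\ep$.

Define the excess
\[
\Theta(y,r)=r^{1-d}\Big(\int_{D\cap B_r(y)}\eta_0-\tfrac23|\partial D\cap B_r(y)|\Big).
\]
Suppose that $\Theta(y,r)\ge0$ and $r\le\rho/\ep$. We use two moves.
\begin{enumerate}[(a)]
\item If Lemma \ref{mono} applies up to the radius $r'\in[r,\rho/\ep]$, then $\Theta(y,r')\ge\frac12\Theta(y,r)-C\rho$. Indeed, $r^{1-d}|\partial D\cap B_r(y)|$ is then constant up to $O(\rho)$.
\item If $|y'-y|\le r$ and $r\to\infty$, then $\Theta(y',2r)\ge2^{1-d}\Theta(y,r)-o(1)$, by (\ref{layer}).
\end{enumerate}
Start from a zero $z$ with $\dist(z,\partial D)\to\infty$, given by Lemma \ref{deep}. Then $\Theta(z,1)\ge c$. Enlarge the ball by (a) until it touches $\partial D$, move its center to the touching point by (b), and enlarge it again. In a rectangle, if the closed ball contains a corner, move the center to that corner and enlarge once more. Stop as soon as the radius is at least $\rho/\ep$.

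At most five moves are made, so the final ball has $\Theta\ge c-C\rho-o(1)$, with $c$ and $C$ independent of $\rho$. Fix $\rho$ so that this is positive. Applying (\ref{layer}) to the complement of the ball contradicts (\ref{contra}). This proves the first claim, and the second follows from $M=|\partial D|+2A$.

Finally, (\ref{M}) reads $\lambda|\Omega|-\beta=|\partial\Omega|\sqrt\lambda+2\ep^{d-2}A$. Subtracting (\ref{ground}) gives $|\Omega|(\lambda-\lambda_g)=2\ep^{d-2}A+o(\ep^{-1})\sim2\ep^{d-2}A$, which is the third claim.
\end{proof}

\section{Weyl law and instability}

\subsection{Counting eigenvalues}

For $\ell_-$ we have to count up to the level $0$, where the continuous spectrum of the constant state $u=1$ begins. The following lemma controls the tails of the potential at this level. It replaces the Cwikel-Lieb-Rozenblum bound, which fails for $d=2$.

\begin{lemma}\label{voronoi}
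For $a,\tau>0$ and a finite set $F\subset\R^d$, there is a subspace of $H^1(\R^d)$ of codimension at most $C(a,\tau,d)|F|$ on which
\[
\int e^{-a\dist(y,F)}f^2\le\tau\int|\nabla f|^2 .
\]
\end{lemma}

\begin{proof}
It suffices to treat one Voronoi cell $P$, with its point of $F$ at the origin. The cell is convex. For $r>\rho\ge2$ and a unit vector $\omega$ with $r\omega\in P$,
\[
f(r\omega)^2\le2\int_{\rho-1}^\rho f(s\omega)^2\,ds+2r\int_{\rho-1}^r|\nabla f(s\omega)|^2\,ds .
\]
Integration in polar coordinates gives
\[
\int_{P\setminus B_\rho}e^{-a|y|}f^2\le2\int_\rho^\infty r^de^{-ar}dr\,\Big(\int_{P\cap B_\rho}f^2+\int_P|\nabla f|^2\Big).
\]
Choose $\rho$ large. Then cut $P\cap B_\rho$ by a fine grid into a bounded number of convex pieces, and require $f$ to have mean zero on each. The Poincar\'e constant of a convex set is at most $C_d$ times its squared diameter, and the claim follows.
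\end{proof}

\begin{lemma}\label{count}
Fix $0\le t<1$. Along a low-lying sequence, both $N(\ell_-,-t)$ and $\overline N(\ell_-,-t)$ equal $b(1-t)^{(d-1)/2}A+o(M)$, and
\[
\overline N(\ell_+,t)=b\,t^{(d-1)/2}A+o(M).
\]
\end{lemma}

\begin{proof}
We count the eigenvalues of $\ell=-\Delta+q-\alpha w$ up to the level $s$, where $(\alpha,s)=(2,-t)$ or $(6,t-4)$. The P\"oschl-Teller operator $-\partial^2-\alpha\sech^2$ on $\R$ has a simple lowest eigenvalue $\mu_1$, and the rest of its spectrum lies in $[\mu_2,\infty)$. Here $(\mu_1,\mu_2)=(-1,0)$ for $\alpha=2$ and $(-4,-1)$ for $\alpha=6$. On the half-line with a Dirichlet condition the operator is at least $\mu_2$. In both cases $\mu_1\le s\le\mu_2\le0$. Put $b_s=b(s-\mu_1)^{(d-1)/2}$, and take the cubes of Lemma \ref{cubes}.

For the lower bound, impose Dirichlet conditions on the inner cubes. By separation of variables and Weyl's law in dimension $d-1$, each has at least $(b_s-\delta)(2R)^{d-1}$ eigenvalues below $s$, where $\delta\to0$ as $R\to\infty$. By Lemma \ref{cubes}(iii), $N(\ell,s)\ge b_sA-o(M)$.

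For the upper bound, let $0<\tau<\frac12$ and extend $f\in H^1_0(D)$ by zero. Since $q\ge0$ and $s\le0$, far along the sequence we have
\begin{align*}
\langle(\ell-s)f,f\rangle\ge{}&\sum_j\int_{Q_j}\Big((1-\tau)|\nabla f|^2-(\alpha\sech^2y_1+s+R^{-2})f^2\Big)\\
&+\int_D\Big(\tau|\nabla f|^2-C\big(e^{-c\dist(y,F)}+\ep^2\big)f^2\Big).
\end{align*}
The Dirichlet eigenvalues of $D$ are $\ep^2$ times those of $\Omega$. Together with Lemma \ref{voronoi}, this shows that the last integral is positive definite on a subspace of codimension at most $C(\tau)(R^{1-d}M+1)$.

On each cube we use Neumann conditions. The operator in the variable $y_1$ is $-(1-\tau)\partial^2-\alpha\sech^2$ on $(-R,R)$. The number of its eigenvalues not exceeding $R^{-2}$ is bounded independently of $R$ and $\tau$. Indeed, $\int(6\sech^2+R^{-2})g^2<\frac12\int g'^2$ for all nonzero $g$ that vanish at $0$, at $\pm R$ and on a suitable fixed finite set.

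Let $\delta$ now denote quantities that tend to zero as $\tau\to0$ and $R\to\infty$. By a cutoff near $\pm R$, the first eigenvalue of this operator is at least $\mu_1-\delta$, and the others are at least $\mu_2-\delta$. On a boundary cube $f$ vanishes for $y_1\le-1/R$, and under this constraint all eigenvalues are at least $\mu_2-\delta$. Separating variables, we find at most $(b_s+\delta)(2R)^{d-1}$ nonpositive directions on an inner cube, and at most $\delta(2R)^{d-1}$ on a boundary cube. Thus
\[
\overline N(\ell,s)\le b_sA+C\delta M+C(\tau)(R^{1-d}M+1).
\]
Divide by $M$ and pass to the limit along the sequence. Then let $R\to\infty$, and finally $\tau\to0$.
\end{proof}

The next lemma is a variant of the instability criterion of Grillakis \cite{Gr} and Jones \cite{Jo}. The shift by $\sigma$ yields a growth rate and avoids assumptions on the kernels.

\begin{lemma}\label{index}
For every eigenpair and every $\sigma>0$,
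\[
N(L_-,-\sigma)-\overline N(L_+,\sigma)\le n_r(\sigma)\le n_u\le\overline N(L_-,0)+\overline N(L_+,0).
\]
\end{lemma}

\begin{proof}
The Hermitian form of $L=\diag(L_+,L_-)$ is conserved by $e^{t\mathcal A}$. Letting $t\to-\infty$, we see that it vanishes on every finite sum of unstable generalized eigenspaces. Such a sum meets the positive spectral subspace of $L$ only in $0$. This proves the last inequality.

Let $P_k$ project onto the first $k$ Dirichlet eigenfunctions of $-\Delta$. Write $L_\pm=-\frac12\Delta+B_\pm$, and define $\mathcal A_k$ by replacing $B_\pm$ with $P_kB_\pm P_k$. Let $L^k_\pm$ be the compressions of $L_\pm$ to the range of $P_k$. The kernel of the symmetric matrix
\[
T(s)=\begin{pmatrix}L^k_+&sI\\ sI&-L^k_-\end{pmatrix}
\]
is contained in the kernel of $\mathcal A_k-s$. For large $s$, $T(s)$ has exactly $k$ positive eigenvalues. On the other hand, $T(\sigma)\ge\diag(L^k_+-\sigma,\,-L^k_--\sigma)$. So for large $k$, $T(\sigma)$ has at least $k-\overline N(L_+,\sigma)+N(L_-,-\sigma)$ positive eigenvalues. The surplus must cross zero as $s$ increases.

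Therefore $\mathcal A_k$ has at least $N(L_-,-\sigma)-\overline N(L_+,\sigma)$ eigenvalues in $[\sigma,\infty)$. They are bounded independently of $k$, since $\mathcal A_k$ is a uniformly bounded perturbation of a skew-adjoint operator. As $(-\Delta)^{-1}$ is compact, $\mathcal A_k\to\mathcal A$ in the norm resolvent sense. The count thus passes to $\mathcal A$, with algebraic multiplicity.
\end{proof}

\subsection{The main theorems}

\begin{theorem}\label{main}
Let $\Omega$ and $V$ be as in Section 1, and let $\W$ be given by (\ref{W}). For every sequence of real excited states with $\beta\to\infty$ and $\lambda/\lambda_g\to1$,
\begin{enumerate}[(i)]
\item $p\sim\W$, $m=o(\W)$ and $\liminf\beta^{-(d-1)/2}\W>0$;
\item $n_u\sim\W$, and all but $o(\W)$ of the unstable eigenvalues are real;
\item for every $0<\gamma<\frac14$,
\[
\liminf\frac{n_r(\gamma\lambda)}{\W}\ge(1-2\gamma)^{(d-1)/2}-(2\gamma)^{(d-1)/2}>0 .
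\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{gap}, $bA\sim\W$, every $o(M)$ is $o(\W)$, and the last claim of (i) holds. Lemma \ref{count} with $t=0$ gives the rest of (i). With Lemma \ref{index} it also gives $n_u\le(1+o(1))\W$. Since $L_\pm$ is equivalent to $\frac\lambda2\ell_\pm$, the same two lemmas with $t=2\gamma$ and $\sigma=\gamma\lambda$ give (iii). Letting $\gamma\to0$ proves (ii).
\end{proof}

The hypothesis $\lambda/\lambda_g\to1$ can be read off from the Morse index. The proof tests stability with $1-u^2$. This is a known device for the Allen-Cahn equation, used by Villegas; see \cite{LLW} for a recent version.

\begin{lemma}\label{morse}
A sequence of eigenpairs with $\beta\to\infty$ and $m=o(\lambda^{d/2})$ is low-lying.
\end{lemma}

\begin{proof}
Fix a large $R$, and consider the cubes $Q\subset D$ of a grid of side $R$. For all but $m$ of them, $\ell_+\ge0$ on $H^1_0(Q)$. Put
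\begin{equation}\label{chi}
\chi=\min\{1,R^{-1/2}\dist(\cdot,\partial Q)\}\quad\text{on }Q .
\end{equation}
From (\ref{ac}), $\ell_+w=2|\nabla u|^2-2w^2+O(\ep^2)=-4\xi+O(\ep)$. On a cube where $\ell_+\ge0$, the test function $\chi w$ gives $4\int_Q\chi^2w\xi\le\int_Q|\nabla\chi|^2+C\ep R^d$. Hence $\int_Qw\xi\le CR^d(R^{-1/2}+\ep)$. Since $R$ is arbitrary, $\int_Dw\xi=o(\ep^{-d})$.

On $Z_t$ we have $w\xi\ge t/2$. As in Lemma \ref{few}, we can choose $t\to0$ so that $Z_t$ is covered by $o(\ep^{-d})$ unit balls. For fixed $R$, all but $o(\ep^{-d})$ cubes therefore contain a flat zero or no zero at all. On these cubes $\int_Qw\le CR^{d-1}$, by Lemma \ref{flat} or Lemma \ref{decay}. Thus $\limsup\ep^dM\le C/R$ for every $R$.
\end{proof}

\begin{theorem}\label{uniform}
There are $\beta_0,c,C>0$, depending only on $\Omega$ and $V$, such that every real excited state with $\beta\ge\beta_0$ satisfies
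\begin{enumerate}[(i)]
\item $\lambda-\lambda_g\ge c\sqrt\beta$;
\item $c\W\le p\le C\W$ and $p\ge c\beta^{(d-1)/2}$;
\item $n_r(\lambda/5)\ge c\W$, provided that $\lambda\le(1+c)\lambda_g$ or $m\le c\lambda^{d/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i) and (ii), it suffices to show that every sequence of excited states with $\beta\to\infty$ has a subsequence on which they hold with some constants. For low-lying sequences this is Theorem \ref{main}.

Otherwise we may assume that the mean of $w$ over $D$ is at least some $\theta>0$. Then $\beta/|\Omega|\le(1-\theta)\lambda$, so $\lambda-\lambda_g$ is comparable to $\lambda$ and $\W$ to $\lambda^{d/2}$. Since $L_-\ge-\frac12\Delta-\lambda$, we have $p\le C\lambda^{d/2}$. For fixed $R$, a fraction at least $\theta/4$ of the grid cubes $Q\subset D$ of side $R$ satisfy $\int_Qw\ge\theta R^d/2$. On such a cube the function (\ref{chi}) gives
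\[
\langle\ell_-\chi,\chi\rangle\le R^d\big(CR^{-1/2}+C\ep^2-\theta\big)<0
\]
if $R=R(\theta)$ is large. Hence $p\ge c(\theta)\lambda^{d/2}$.

If (iii) failed for every $c$ and $\beta_0$, there would be a sequence with $\beta\to\infty$ and $n_r(\lambda/5)=o(\W)$, along which $\lambda/\lambda_g\to1$ or $m=o(\lambda^{d/2})$. By Lemma \ref{morse} it is low-lying in either case, contrary to Theorem \ref{main}(iii).
\end{proof}

\section{Homotopy methods}

\subsection{The homotopy in the coupling constant}

By Theorem \ref{uniform}(ii), the position tends to infinity along any path of excited states on which $\beta\to\infty$. If the path eventually has no turning points, the full asymptotic law holds on it.

\begin{theorem}\label{path}
Let $\beta\mapsto\phi\in H^1_0\cap L^4$, $\beta\ge\beta_1$, be a $C^1$ path of real excited states. Then $\lambda/\lambda_g\to1$ as $\beta\to\infty$, so all conclusions of Theorem \ref{main} hold along the path.
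\end{theorem}

\begin{proof}
Let $K=\int(\frac12|\nabla\phi|^2+V\phi^2)$ and $E=K+\frac\beta2\int\phi^4$. Then $\lambda=2E-K$ and $dE/d\beta=\frac12\int\phi^4$, so
\[
\frac{d}{d\beta}\frac E\beta=-\frac K{\beta^2}.
\]
Hence $E/\beta$ decreases, $\lambda/\beta$ is bounded, and $K/\beta\to0$ along some sequence $\beta\to\infty$.

Along this sequence, regard $w$, $\nabla_yu$ and $S$ as functions of $x=\ep y\in\Omega$. Then $\nabla_yu$ is bounded and tends to zero in $L^2(\Omega)$. Testing (\ref{ac}) with $u$ gives $w(1-w)\to0$ in $L^1(\Omega)$. Also $S-\frac12w^2I\to0$ in $L^2(\Omega)$ and $\dv_xS=O(\ep)$, so $\nabla_x(w^2)\to0$ in $H^{-1}(\Omega)$. Ne\v cas' inequality states that $\|f\|_{L^2}\le C\|\nabla f\|_{H^{-1}}$ for $f$ of mean zero on a bounded connected Lipschitz domain. So along a subsequence $w$ converges in $L^1$ to a constant, which must be $0$ or $1$. Since $\int_\Omega(1-w)=\beta/\lambda$ is bounded away from zero, the constant is $0$.

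Thus $2E/\beta\to1/|\Omega|$ along a sequence, and by monotonicity along the whole path. The claim follows from $1/|\Omega|\le\lambda/\beta\le2E/\beta$.
\end{proof}

\subsection{Finite difference discretizations}

Let $\Omega$ be a rectangle, and let $D_h$ be the five-point matrix of $-\frac12\Delta+V$ with mesh sizes $h_1,h_2$. The two dimensional problem of \cite{ZH} is
\begin{equation}\label{fd}
D_h\varphi+\beta\varphi^3=\lambda\varphi,\qquad h_1h_2\,\varphi^{\mathrm T}\varphi=1,
\end{equation}
with powers taken componentwise.

\begin{theorem}\label{discrete}
There is $C=C(\Omega,V)$ with the following property. Let $k\ge2$ and $\beta\ge Ck^2$, and let $h_1,h_2$ be sufficiently small, depending on $\beta$. Then (\ref{fd}) has no real solution for which $\lambda$ is the $k$th smallest eigenvalue of $D_h+\beta\diag(\varphi^2)$.
\end{theorem}

\begin{proof}
Suppose that such solutions exist for a sequence of meshes with $h_1,h_2\to0$. The normalized combinations of $k$ fixed sine modes are uniformly bounded, so the min-max principle and the normalization of $\varphi$ bound $\lambda$. The discrete maximum principle gives $\beta\varphi^2\le\lambda$. Hence the bilinear interpolants of $\varphi$ are bounded in $H^1_0\cap L^\infty$. A subsequence converges in every $L^r$, $r<\infty$, to an eigenfunction $\phi$ of (\ref{nep}).

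By the min-max principle and the same compactness, the $k$th eigenvalue of $D_h+\beta\diag(\varphi^2)$ converges to the $k$th eigenvalue of $-\frac12\Delta+V+\beta\phi^2$. The first eigenvalue of this operator is simple, so $\phi$ is an excited state with $p\le k$. For large $C$ this contradicts Theorem \ref{uniform}(ii).
\end{proof}

The homotopy paths of \cite{ZH} are bounded, and their limit points at the end of the homotopy solve (\ref{fd}). So in the range of Theorem \ref{discrete}, whatever initial matrix is used, the $k$th path cannot both reach the target problem and keep its position. As $C$ is not explicit, nothing is claimed about the example with $\beta=20$ computed there.

\begin{remark}\rm
Order preservation could also mean that different eigenvalue curves do not cross. For the homotopy in $\beta$ this fails too. On the unit square with $V=0$, odd reflection of the ground state of a $\frac1j\times\frac1k$ cell, with coupling $\beta/(jk)$, gives a path of eigenpairs. By (\ref{ground}),
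\[
\lambda_{jk}(0)=\tfrac{\pi^2}2(j^2+k^2),\qquad\lambda_{jk}(\beta)=\beta+\big(2j+2k+o(1)\big)\sqrt\beta .
\]
Thus $\lambda_{34}$ starts below $\lambda_{15}$ and ends above it. The example also shows that the powers of $\beta$ in Theorem \ref{uniform} are optimal for $d=2$.
\end{remark}

\section{Conclusion}

On a bounded smooth domain of dimension at least two, or on a rectangle, the position of a real excited state at strong repulsion is determined up to constants by $\lambda$ and $\lambda_g$. For low-lying states it is determined asymptotically, and to leading order it equals the number of unstable modes. This covers all states of bounded Morse index and all paths that can be parametrized by $\beta$ up to infinity. The instability proved here is linear. Whether it extends to states with $\lambda/\lambda_g$ far from $1$ is left open. Traps on the whole space and complex-valued states such as vortices are not treated.

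\end{document}
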